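\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cvg}{\mathrm{cvg}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\phi}{\varphi}

\title{Empirical priors and the optimal coverage threshold for marginal credible intervals in a sparse normal mean model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior distribution that adapts to sparsity shrinks small means to zero, so its marginal credible intervals can miss them. How large must a mean be in order to be covered? We answer this question up to a vanishing additive error, for each sparse mean vector separately. The threshold for a $100(1-\gamma)$\% credible bound is $\{2\log(n/s)\}^{1/2}+z_\gamma$, where $s$ is an effective sparsity defined through the Hellinger distance between normal mixtures. We construct an empirical prior whose posterior attains this threshold, without inflation, and concentrates at the minimax rate. Conversely, no permutation-equivariant data-dependent distribution with the same concentration property has a smaller threshold. For the empirical priors of Martin and Ning, we also weaken the known condition for coverage to one that cannot be improved in general.
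\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that we observe independent random variables
\[ Y_i\sim\nm(\theta_i,1),\quad i=1,\ldots,n, \]
where the known variance has been scaled to one. The true mean vector $\theta^\star$ is {\em sparse}, i.e., its support $S^\star$ has size $s^\star$ much smaller than $n$. Bayes and empirical Bayes methods that attain the minimax rate $s^\star\log(n/s^\star)$ are given in \citet{js}, \citet{cv}, \citet{mw}, and \citet{mmw}. Adaptation to sparsity is incompatible with uniform coverage \citep{li}, and conditions under which inflated credible balls do cover are given in \citet{psv}, \citet{bn}, and \citet{cs}.

Our subject is the marginal credible interval for a single mean $\theta_k$. For a class of empirical priors with constants $\alpha\in(0,1)$ and $a_1>a_2>0$, recalled below, \citet[][Theorem~4]{mn} give the following sufficient condition for nominal asymptotic coverage: $s^\star=o(n^{a_2})$ and $|\theta_k^\star|>\zeta_n$, where
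\begin{equation}
\label{eq:zeta}
\zeta_n^2=\tfrac{2(1+\alpha)}{\alpha}\bigl\{a_1\log n+\log\tfrac{n-s^\dagger}{s^\dagger+1}+(s^\star-s^\dagger-1)\log2\bigr\}.
\end{equation}
Here $s^\dagger<s^\star$ counts the other means whose magnitude exceeds a selection threshold $\rho_n$, with $\rho_n^2\ge2\alpha^{-1}(1+\alpha)(1+a_1)\log n$. When most of the non-zero means are small, $\zeta_n$ is at least of order $\sqrt{s^\star}$.

The closest results for other priors are those of \citet{psv} on the adaptive horseshoe. They show that intermediate means below roughly $(1-\epsilon)\{2\log(n/s^\star)\}^{1/2}$ are missed, and that inflated intervals cover most means above $(1+\epsilon)(2\log n)^{1/2}$. Under a self-similarity condition on $\theta^\star$, the gap closes to first order. Sharper results exist for selection and testing. \citet{bnst} find the minimax Hamming risk, and \citet{acr} find the exact minimax multiple testing risk for signals of size $\{2\log(n/s^\star)\}^{1/2}+b$, with extensions to unequal signals. \citet{bcv} attain that risk with the horseshoe. \citet{nc} study simultaneous sparse confidence sets under a lower bound on all the signals. To our knowledge, the best coverage that an adaptive posterior can have at a given mean, when the other means are arbitrary, has not been determined.

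We improve on \eqref{eq:zeta} in three steps. First, for the same posterior, Theorem~\ref{thm:fixed} removes the factor $1+\alpha$, the term $(s^\star-s^\dagger-1)\log2$, and the sparsity assumption, and it supplies a converse. Second, we calibrate the prior on the support with the data. Our main result, Theorem~\ref{thm:main}, shows that the coverage of the resulting upper credible bound is
\[ \min\bigl\{1-\gamma,\ \Phi(\theta_k^\star-\lambda_\kappa)\bigr\}+o(1), \]
and that no equivariant method with the same concentration property has coverage above $\Phi(\theta_k^\star-\lambda_\kappa)+o(1)$. Both statements hold at each sparse $\theta^\star$ with $\theta_k^\star\ge1/\log n$, not only in the worst case. The index $\kappa\in(0,1]$ describes the tail bound required of the concentration. For the usual exponential bound, $\kappa=1$, the threshold is
\begin{equation}
\label{eq:explicit}
\lambda_1=\Bigl[-2\log\Bigl\{\frac1n+H^2\Bigl(\frac1n\sum_{i=1}^n\phi(\cdot-\theta_i^\star),\,\phi\Bigr)\Bigr\}\Bigr]^{1/2}+o(1),
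\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Third, Section~\ref{S:example} shows that means too weak to be found individually can lower the threshold for $\theta_k$ as much as strong ones do. Section~\ref{S:discuss} discusses limitations, and the longer proofs are in the appendices.

Throughout, $\ell=\log n$, $Z=Y-\theta^\star$, $\gamma\in(0,\frac12)$ is fixed, and $z_\gamma=\Phi^{-1}(1-\gamma)$. The support of $\theta$ is $S_\theta$, and $\Theta_s=\{\theta:|S_\theta|\le s\}$. All statements are for $n\ge n_0$. Neither $n_0$ nor the generic constant $C$ depends on $\theta^\star$, $k$, or $\kappa$.

\section{An empirical Bayes model}
\label{S:model}

\subsection{Prior and posterior construction}

Following \citet{mw} and \citet{mmw}, draw the support as $S\sim\pi$ and the non-zero entries as $(\theta_S\mid S)\sim\nm_{|S|}(Y_S,\tau^{-1}I)$. Updating with the likelihood raised to a power $\alpha\in(0,1)$ gives the posterior
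\begin{equation}
\label{eq:post}
\pi^n(S)\propto\pi(S)\prod_{i\in S}c_\tau e^{\alpha Y_i^2/2},\qquad(\theta_S\mid S,Y)\sim\nm_{|S|}(Y_S,vI),
\end{equation}
where $c_\tau=(1+\alpha/\tau)^{-1/2}$ and $v=(\alpha+\tau)^{-1}$. We always take $\alpha+\tau\le1$, so $v\ge1$.

One of our two choices of $\pi$ uses a lower confidence bound for $s^\star$. For a measure $G$ on $\RR$, write $m_G(y)=\int\phi(y-u)\,G(du)$. Set $B=\ell^4$, and let $X_i=Y_i$ if $|Y_i|\le B$ and $X_i=\partial$, an extra symbol, otherwise. For a probability measure $G$, the censored version of $m_G$ is $q_G$, equal to $m_G$ on $[-B,B]$ and to $\int_{|y|>B}m_G$ at $\partial$. This is a density with respect to Lebesgue measure on $[-B,B]$ plus a unit mass at $\partial$. Let $L(G)=\sum_i\log q_G(X_i)$, and let $\G_s$ be the set of probability measures with $nG(\RR\setminus\{0\})\le s$. For $\kappa\in(0,1]$, possibly depending on $n$, define
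\begin{equation}
\label{eq:shat}
\hat s=\min\Bigl\{s\in\{1,\ldots,n\}:\ \sup_{G\in\G_n}L(G)-\sup_{G\in\G_s}L(G)\le\ell^7s^\kappa\Bigr\}.
\end{equation}
The idea of bounding a complexity from below by that of the simplest distribution compatible with the data is due to \citet{donoho}. Lower bounds for the number of signals are developed in \citet{mr}, \citet{cjl}, and \citet{bvj}. The two priors are as follows.
\begin{itemize}
\item The {\em fixed prior} of \citet{mn} has constant $\alpha$ and $\tau$, and $\pi(S)=f_n(|S|)/\binom n{|S|}$, where, for constants $K_1,K_2>0$ and $a_1\ge a_2>0$,
\begin{equation}
\label{eq:fn}
K_1n^{-a_1}\le f_n(s)/f_n(s-1)\le K_2n^{-a_2},\quad s=1,\ldots,n.
\end{equation}
Their complexity prior has $a_1=a_2$. We write $\Pi^n$ for the posterior.
\item The {\em calibrated prior} has $\alpha=1-1/\ell$, $\tau=1/\ell$, and $\pi(S)\propto\{\hat s/(n\ell)\}^{|S|}$. We write $\hat\Pi^n$ for the posterior.
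\end{itemize}

\subsection{Posterior computation}

For the calibrated prior, $v=1$ and $c_\tau=\ell^{-1/2}$. By \eqref{eq:post}, the means are independent under $\hat\Pi^n$, with
\begin{equation}
\label{eq:product}
\theta_i\sim(1-p_i)\delta_0+p_i\nm(Y_i,1),\qquad\log\frac{p_i}{1-p_i}=\frac\alpha2(Y_i^2-\hat U),
\end{equation}
where
\begin{equation}
\label{eq:U}
\hat U=(2/\alpha)\log(n\ell^{3/2}/\hat s)\le2\log(n/\hat s)+4\log\ell.
\end{equation}
So no Markov chain is needed. The number $\hat s$ can be found by bisection, and each step maximizes a concave function over a convex set of mixing distributions, as in \citet{km}.

\subsection{Asymptotic concentration properties}

Let $G^\star=n^{-1}\sum_i\delta_{\theta_i^\star}$ and $h(G,G')=H(q_G,q_{G'})$. Define the {\em effective sparsity} of $\theta^\star$, and the associated threshold, by
\[ s_\kappa=\min\bigl\{s\in\{1,2,\ldots\}:\ nh^2(G^\star,G)\le s^\kappa\text{ for some }G\in\G_s\bigr\},\quad\lambda_\kappa=\{2\log(n/s_\kappa)\}^{1/2}. \]
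Clearly $s_1\le s_\kappa\le\max(s^\star,1)$. The first result says that $\hat s$ rarely exceeds the true sparsity and rarely falls far below the effective one.

\begin{lemma}
\label{lem:shat}
For every $\theta^\star\in\RR^n$ and every integer $s\ge\max(s^\star,1)$,
\[ \prob_{\theta^\star}(\hat s>s)\le e^{-\ell^7s^\kappa/4}\quad\text{and}\quad\prob_{\theta^\star}(\hat s<\ell^{-8/\kappa}s_\kappa)\le e^{-\ell^7/4}. \]
\end{lemma}

\begin{theorem}
\label{thm:rate}
The calibrated posterior concentrates adaptively at the minimax rate: there is a universal constant $M$ such that, for all integers $1\le s\le n/\ell$,
\[ \sup_{\theta^\star\in\Theta_s}\E_{\theta^\star}\hat\Pi^n\bigl(\|\theta-\theta^\star\|^2>Ms\log(n/s)\bigr)\le M\ell^{-1}e^{-s^\kappa}. \]
\end{theorem}

\begin{proof}
Both results are proved in Appendix~\ref{A:rate}.
\end{proof}

\section{Uncertainty quantification}
\label{S:coverage}

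\subsection{Credible bounds and their coverage}

Let $Q$ be any data-dependent distribution on $\RR^n$. As in \citet{mn}, we study the upper credible bound for $\theta_k$ and its coverage probability,
\[ t_\gamma=\inf\{t:Q(\theta_k\le t)\ge1-\gamma\},\qquad\cvg(Q)=\prob_{\theta^\star}(t_\gamma\ge\theta_k^\star). \]
Two-sided intervals are treated in Section~\ref{SS:ext}. The event $t_\gamma\ge\theta_k^\star$ implies $Q(\theta_k\ge\theta_k^\star)\ge\gamma$, and the two are equivalent if the marginal distribution function is strictly increasing. For posteriors of the form \eqref{eq:post}, coverage is described by the function
\[ \Psi(t)=\Phi\bigl(\min\{v^{1/2}z_\gamma,\ \theta_k^\star-t\}\bigr). \]

\begin{lemma}
\label{lem:cvg}
Suppose that $\theta_k\sim(1-p)\delta_0+p\nm(Y_k,v)$ under $Q$, where $\log\{p/(1-p)\}=\alpha(Y_k^2-U)/2$ for a real-valued statistic $U$, $v\ge1$ is fixed, and $\alpha$ is bounded away from zero. If $\theta_k^\star\le0$, then $\cvg(Q)\ge1-\gamma$. If $\theta_k^\star>0$, then $\cvg(Q)\le\Phi(v^{1/2}z_\gamma)$ and, for $0<t\le\ell$ and $x\ge\log\ell$,
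\[ -\prob_{\theta^\star}(U>t^2+x)-Cx/t\le\cvg(Q)-\Psi(t)\le\prob_{\theta^\star}(U<t^2-x)+Cx/t. \]
\end{lemma}

\begin{proof}
If $\theta_k^\star\le0$, then $Q(\theta_k\ge\theta_k^\star)\ge\Phi(v^{-1/2}Z_k)$, which gives the first claim. If $\theta_k^\star>0$, the coverage event is $p\,\Phi(v^{-1/2}Z_k)\ge\gamma$. It forces both $Z_k\ge-v^{1/2}z_\gamma$ and $p\ge\gamma$, and the former gives the second claim.

For the upper bound in the display, we may assume that $x/t$ is small, so that $t$ is large. If $U\ge t^2-x$, then $p\ge\gamma$ implies $|Y_k|\ge t-Cx/t$. Since $Y_k\ge-v^{1/2}z_\gamma$, in fact $Y_k\ge t-Cx/t$. The two restrictions on $Z_k$ hold together with probability at most $\Psi(t)+Cx/t$.

For the lower bound, if $U\le t^2+x$ and $Y_k\ge t+Cx/t$ with $C$ large, then $p\ge1-1/\ell$. Coverage then holds provided that $Z_k\ge-v^{1/2}z_\gamma+C/\ell$, and $1/\ell\le x/t$.
\end{proof}

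So only positive means are at issue. We begin with the fixed prior. Put
\[ b_a(j)=\bigl\{(2/\alpha)\log(n^{1+a}/j)\bigr\}^{1/2}, \]
and let $j^\star$ be the largest $j\in\{1,\ldots,n\}$ such that at least $j-1$ of the means $\theta_i^\star$, $i\ne k$, have magnitude at least $b_{a_1}(j)$.

\begin{theorem}
\label{thm:fixed}
Assume \eqref{eq:fn}, and let $\theta_k^\star>0$.
\begin{enumerate}
\item {\em Sufficiency.} Whatever the other means are, $\cvg(\Pi^n)\ge\Psi(b_{a_1}(j^\star))-C\ell^{-1/2}\log\ell$. In particular, the credible bound is asymptotically valid if $\theta_k^\star\ge b_{a_1}(j^\star)+z_\gamma$.
\item {\em Necessity.} If $s^\star\le n/8$, then $\cvg(\Pi^n)\le\Psi(b_{a_2}(s^\star))+C\ell^{-1/2}\log\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega(j)$ be the ratio of the prior mass of a set of size $j+1$ to that of a set of size $j$. By \eqref{eq:fn},
\[ K_1n^{-1-a_1}(j+1)\le\omega(j)\le K_2n^{-a_2}(j+1)/(n-j). \]
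Write $\langle\cdot\rangle$ for expectation under $\pi^n(\cdot\mid k\notin S)$. Pairing $S$ with $S\cup\{k\}$ in \eqref{eq:post} shows that Lemma~\ref{lem:cvg} applies with $U=-(2/\alpha)\log(c_\tau R)$, where $R=\langle\omega(|S|)\rangle$.

For Part~1, let $b=b_{a_1}(j^\star)$ and $A=\{i\ne k:|Y_i|\ge b+1\}$. For $i\in A$, pairing $S$ with $S\cup\{i\}$ gives, with $0/0=0$,
\[ \Bigl\langle\frac{1\{i\in S\}}{|S|}\Bigr\rangle=c_\tau e^{\alpha Y_i^2/2}\Bigl\langle1\{i\notin S\}\frac{\omega(|S|)}{|S|+1}\Bigr\rangle\ge\frac{c_\tau K_1e^{\alpha b}}{j^\star}\langle1\{i\notin S\}\rangle. \]
The left-hand sides sum to at most one, and $b\ge(2a_1\ell)^{1/2}$, so $\langle|A\setminus S|\rangle\le j^\star/20$. If $j^\star>\ell$, then $\Phi(-1)>0.15$ and Chebyshev's inequality give $|A|\ge j^\star/10$ outside an event of probability $C/\ell$. Outside that event, $\langle|S|+1\rangle\ge j^\star/\ell$, and this inequality is trivial if $j^\star\le\ell$. It implies $U\le b^2+C\log\ell$, and Lemma~\ref{lem:cvg} gives the claim.

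For Part~2, take $S\not\ni k$ with $|S\cap S^\star|=i$ and $|S\setminus S^\star|=j$. Then
\[ \frac{\pi(S)}{\pi(S\cap S^\star)}\le(K_2n^{-a_2})^j\frac{\binom{i+j}j}{\binom{n-i}j}\le\frac{2^{s^\star}(2K_2n^{-a_2})^j}{\binom{n-s^\star}j}. \]
The conditional posterior mass of $S$ is that of $S\cap S^\star$ multiplied by this ratio and by $\prod_{l\in S\setminus S^\star}c_\tau e^{\alpha Z_l^2/2}$. Summing over $S$ and taking expectations gives
\[ \E_{\theta^\star}\langle1\{|S\setminus S^\star|=j\}\rangle\le2^{s^\star}(Cn^{-a_2})^j. \]
The sum of these bounds over $j\ge s^\star+\lceil1+3/a_2\rceil$ is at most $Cn^{-3-a_2}$, and $\omega\le K_2n$ always. For smaller $j$, we have $|S|\le2s^\star+C\le n/2$, so $\omega(|S|)\le Cs^\star n^{-1-a_2}$. Hence $\E_{\theta^\star}R\le Cs^\star n^{-1-a_2}$. By Markov's inequality, $U\ge b_{a_2}(s^\star)^2-C\log\ell$ with probability at least $1-1/\ell$, and Lemma~\ref{lem:cvg} applies again.
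\end{proof}

Since $\rho_n\ge b_{a_1}(1)$, we have $j^\star\ge s^\dagger+1$. Therefore, for $s^\dagger=o(n)$,
\[ \zeta_n^2\ge(1+\alpha)\,b_{a_1}(j^\star)^2+\tfrac{2(1+\alpha)}\alpha(s^\star-s^\dagger-1)\log2-o(1), \]
so Part~1 strictly improves \eqref{eq:zeta}. For the complexity prior, the two parts match whenever $\log(s^\star/j^\star)=o(\ell^{1/2})$. This includes the case $s^\dagger=s^\star-1$ singled out by \citet{mn}. Further progress thus requires a different prior.

\subsection{The optimal threshold}

Some restriction on the competitors is needed, since a flat prior always covers. We ask that $Q$ be {\em equivariant}, i.e., that permuting the data permutes $Q$ in the same way. This rules out special treatment of coordinate $k$. We also ask that $Q$ concentrate. For a fixed but arbitrary $M>0$, put
\[ \varepsilon_Q(\eta,s)=\E_\eta Q(\|\theta-\eta\|^2>Ms\log n), \]
and consider the condition
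\begin{equation}
\label{eq:class}
\sup_{\eta\in\Theta_s}\varepsilon_Q(\eta,s)\le Me^{-s^\kappa}\quad\text{for all integers }1\le s\le n/\ell.
\end{equation}
Existing proofs of concentration commonly give exponential bounds \citep[e.g.,][]{mmw,bn}, which correspond to $\kappa=1$. A smaller $\kappa$ admits more competitors. By Theorem~\ref{thm:rate}, $\hat\Pi^n$ satisfies \eqref{eq:class}, and it is equivariant.

The converse rests on two lemmas. The first says that a distribution which concentrates can move only a few coordinates away from zero, and that this limits its coverage. It is related to the lower bound of \citet{acr} for sparsity preserving tests. Let
\[ \D=\{i:Q(\theta_i\ge1/\ell)\ge\gamma\}. \]

\begin{lemma}
\label{lem:count}
Let $Q$ be equivariant, $s^\star\le n/2$, and $\theta_k^\star\ge1/\ell$.
\begin{enumerate}
\item If $u\ge1$ and $\eta\in\Theta_u$, then $\prob_\eta(|\D|>\ell^4u)\le2\varepsilon_Q(\eta,u)/\gamma$.
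\item If $1\le s\le n/2$, $t=\{2\log(n/s)\}^{1/2}$, and $x\ge\log\ell$, then
\[ \cvg(Q)\le\Phi(\theta_k^\star-t)+Cx/t+\prob_{\theta^\star}(|\D|>se^x). \]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the ball $\{\|\theta-\eta\|^2\le Mu\ell\}$ has $Q$-mass at least $1-\gamma/2$. Then each $i\in\D\setminus S_\eta$ contributes at least $\gamma/(2\ell^2)$ to the $Q$-integral of $\|\theta-\eta\|^2$ over the ball. Hence $|\D|\le u+2Mu\ell^3/\gamma\le\ell^4u$, and Part~1 follows from Markov's inequality.

For Part~2, coverage implies $k\in\D$, so it suffices to bound the probability of $A=\{k\in\D,\,|\D|\le se^x\}$. Let $\theta^0$ be $\theta^\star$ with its $k$th entry set to zero. Under $\theta^0$, at least $n/2$ coordinates, including $k$, have mean zero, so equivariance gives $\prob_{\theta^0}(A)\le2se^x/n$. Put $\delta=Cx/t$. We may assume $\delta\le1$, and then $\delta\le t$. By the Mills ratio bound and $t\le(2\ell)^{1/2}$, for a universal $c>0$ and $C$ large,
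\[ 1-\Phi(t-\delta)\ge\frac{c}{1+t}\,e^{-t^2/2+t\delta/2}\ge\frac{2se^x}n. \]
The Neyman--Pearson lemma now gives $\prob_{\theta^\star}(A)\le\Phi(\theta_k^\star-t+\delta)$.
\end{proof}

The second lemma says that a randomly permuted $\theta^\star$ can be imitated by a random vector with about $s_\kappa$ non-zero entries. It needs no bound on the magnitudes of the means.

\begin{lemma}
\label{lem:mimic}
Suppose that $s^\star\le n/2$ and $s=s_\kappa\le n/4$. There are a random permutation $\bar\theta$ of $\theta^\star$ and a random vector $\eta$ with $\E e^{|S_\eta|}\le e^{62s}$ such that
\[ \KL(\bar\prob\,\|\,\tilde\prob)\le C\ell^5s^\kappa. \]
Here $\KL$ is the Kullback--Leibler divergence, and $\bar\prob$ and $\tilde\prob$ are the laws of $\bar\theta$ and $\eta$ after adding independent $\nm_n(0,I)$ noise.
\end{lemma}

\begin{proof}
See Appendix~\ref{A:mimic}.
\end{proof}

\begin{theorem}
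\label{thm:main}
Let $\kappa\in(0,1]$, $s^\star\le n/2$, and $\theta_k^\star\ge1/\ell$, and put $\delta_n=(\log\log n)/(\kappa\lambda_\kappa)$.
\begin{enumerate}
\item {\em Exact coverage.} The calibrated posterior satisfies
\[ \bigl|\cvg(\hat\Pi^n)-\min\{1-\gamma,\ \Phi(\theta_k^\star-\lambda_\kappa)\}\bigr|\le C\delta_n. \]
\item {\em Optimality.} Every equivariant $Q$ that satisfies \eqref{eq:class} has
\[ \cvg(Q)\le\Phi(\theta_k^\star-\lambda_\kappa)+C\delta_n. \]
\item {\em A bound without the tail condition.} With $\lambda^\star=\{2\log(n/s^\star)\}^{1/2}$, every equivariant $Q$ has
\[ \cvg(Q)\le\Phi(\theta_k^\star-\lambda^\star)+C(\log\ell)/\lambda^\star+2\varepsilon_Q(\theta^\star,s^\star)/\gamma. \]
\end{enumerate}
\end{theorem}

\begin{proof}
Part~3 is Lemma~\ref{lem:count} with $s=u=s^\star$, $\eta=\theta^\star$, and $x=4\log\ell$.

For Part~2, write $s=s_\kappa$ and $u=\lceil\ell^{6/\kappa}s\rceil$. We may assume $\delta_n\le1/16$. Then $n/s\ge\ell^{8/\kappa}$, so $s\le n/4$ and $u\le n/\ell$. Let $A=\{|\D|>\ell^4u\}$. By Lemma~\ref{lem:mimic}, Part~1 of Lemma~\ref{lem:count}, and \eqref{eq:class},
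\[ \tilde\prob(A)\le e^{62s-u}+(2M/\gamma)e^{-u^\kappa}\le e^{-\ell^6s^\kappa/2}. \]
The event $A$ is invariant under permutations of the data. The data processing inequality therefore gives
\[ \prob_{\theta^\star}(A)=\bar\prob(A)\le\frac{\KL(\bar\prob\,\|\,\tilde\prob)+\log2}{\log\{1/\tilde\prob(A)\}}\le\frac C\ell\le C\delta_n. \]
Now apply Part~2 of Lemma~\ref{lem:count} with $x=11\kappa^{-1}\log\ell$.

For Part~1, Lemma~\ref{lem:shat} and \eqref{eq:U} show that $\hat U\le\lambda_\kappa^2+20\kappa^{-1}\log\ell$ with probability at least $1-e^{-\ell^7/4}$. Lemma~\ref{lem:cvg}, with $v=1$, gives the lower bound on the coverage and also $\cvg(\hat\Pi^n)\le1-\gamma$. The remaining upper bound is Part~2 applied to $\hat\Pi^n$.
\end{proof}

For fixed $\kappa$, the error $\delta_n$ vanishes whenever $\log(n/s^\star)/(\log\log n)^2\to\infty$, for example if $s^\star\le n^c$ with $c<1$. In that case, among means $\theta_k^\star\ge1/\ell$, the condition
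\[ \theta_k^\star\ge\lambda_\kappa+z_\gamma-o(1) \]
is sufficient for asymptotic validity under the calibrated prior. It is also necessary under every equivariant method that satisfies \eqref{eq:class}, Bayesian or not. If $\lambda_\kappa-\lambda^\star\to0$, then Part~3 shows that it is necessary as soon as $\varepsilon_Q(\theta^\star,s^\star)\to0$, however slowly.

\begin{remark}
To obtain \eqref{eq:explicit}, write $H=H(m_{G^\star},\phi)$. The choice $G=\delta_0$ gives $s_1\le1+nH^2$. Conversely, $nh^2(G,\delta_0)\le2s$ for $G\in\G_s$, so $nh^2(G^\star,\delta_0)\le6s_1$ by the triangle inequality. Also $H^2\le h^2(G^\star,\delta_0)+2\{2\Phi(-B)\}^{1/2}$. Hence
\[ (1+nH^2)/8\le s_1\le1+nH^2. \]
Suppose next that $j\le n/\ell$ means have magnitude at least $t=\{2\log(n/j)\}^{1/2}$. The set $\{|y|\ge t\}$ has mass at least $j/(2n)$ under $m_{G^\star}$ and $o(j/n)$ under $\phi$, so $nH^2\ge j/4$ and $s_\kappa\ge j/32$. In particular, if $s^\dagger\le n/\ell$, then
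\[ \lambda_\kappa\le[2\log\{n/(s^\dagger+1)\}]^{1/2}+o(1)<\zeta_n/\sqrt2. \]
\end{remark}

\subsection{Extensions}
\label{SS:ext}

Assume here that $s^\star\le n/2$ and $\delta_n\to0$. The calibrated prior is symmetric under $Y\mapsto-Y$, so the results above have mirror images for lower credible bounds. Adding the two error probabilities shows that the equal-tailed $100(1-\gamma)$\% interval is asymptotically valid if $\theta_k^\star=0$ or $|\theta_k^\star|\ge\lambda_\kappa+z_{\gamma/2}$.

There is also a local Bernstein--von Mises theorem. If $\theta_i^\star=0$, then $\E_{\theta^\star}p_i\le\ell^{-3/2}\E e^{\alpha Z_i^2/2}=1/\ell$. If $|\theta_i^\star|-\lambda_\kappa\to\infty$, then the bound on $\hat U$ in the last proof gives $\E_{\theta^\star}p_i\to1$. Take any bounded number of coordinates of these two types. By \eqref{eq:product}, their joint posterior merges in expected total variation with the product of $\delta_0$ for the first type and $\nm(Y_i,1)$ for the second. No signal strength condition is placed on the remaining means.

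The smaller threshold is not compatible with exact selection. Suppose that $Q$ is equivariant, $\theta_k^\star\ge1/\ell$, and $\E_{\theta^\star}Q(S_\theta\not\subseteq S^\star)\to0$, so that $\prob_{\theta^\star}(\D\subseteq S^\star)\to1$. In the proof of Lemma~\ref{lem:count}, replace $A$ by $\{\D\setminus S_{\theta^0}=\{k\}\}$, which has $\prob_{\theta^0}$-probability at most $2/n$. This gives $\cvg(Q)\le\Phi(\theta_k^\star-\sqrt{2\ell})+o(1)$. So any equivariant method with a threshold below $\sqrt{2\ell}+z_\gamma$ must tolerate some false inclusions.

\section{An example with rare and weak means}
\label{S:example}

Fix $\beta,r\in(0,1)$. Let $j=\lfloor n^{1-\beta}\rfloor$ means equal $\mu=(2r\ell)^{1/2}$, let one further mean $\theta_k^\star\ge1/\ell$ vary, and let the rest be zero. The threshold \eqref{eq:zeta} is then of order $n^{(1-\beta)/2}$. The detection boundary of \citet{ingster} and \citet{dj} is
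\[ \beta^*(r)=\tfrac12+r\quad(r\le\tfrac14),\qquad\beta^*(r)=1-(1-\sqrt r)^2\quad(r>\tfrac14). \]
The optimal coverage threshold jumps at this boundary, and here optimality requires no tail condition.

\begin{cor}
\label{cor:weak}
Let $\lambda=(2\beta\ell)^{1/2}$ if $\beta<\beta^*(r)$ and $\lambda=(2\ell)^{1/2}$ if $\beta>\beta^*(r)$. With $\kappa=\ell^{-1/4}$,
\[ \cvg(\hat\Pi^n)=\min\{1-\gamma,\ \Phi(\theta_k^\star-\lambda)\}+o(1). \]
Every equivariant $Q$ with $\sup_{\eta\in\Theta_s}\varepsilon_Q(\eta,s)\to0$ for $s=1$ and $s=s^\star$ has $\cvg(Q)\le\Phi(\theta_k^\star-\lambda)+o(1)$.
\end{cor}

\begin{proof}
Note that $\delta_n\to0$. Write $F_\epsilon=(1-\epsilon)\delta_0+\epsilon\delta_\mu$ and $\phi_\mu=\phi(\cdot-\mu)$.

First let $\beta>\beta^*(r)$ and $\epsilon\le3n^{-\beta}$. Bound $(\sqrt m-\sqrt\phi)^2$ by $(m-\phi)^2/\phi$ to the left of $\sqrt{2\ell}$ and by $|m-\phi|$ to the right. This gives
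\begin{equation}
\label{eq:hidden}
nH^2(m_{F_\epsilon},\phi)\le n\epsilon^2\{1+e^{\mu^2}\Phi(\sqrt{2\ell}-2\mu)\}+n\epsilon\,\Phi(\mu-\sqrt{2\ell})\to0.
\end{equation}
By convexity of $H^2$, the choice $G=(1-n^{-1})\delta_0+n^{-1}\delta_{\theta_k^\star}$ shows that $s_\kappa=1$, so the first claim follows from Theorem~\ref{thm:main}. For the second, let $\eta\in\Theta_1$ retain only the $k$th entry of $\theta^\star$. Let $\bar\prob$ be the law of $Y$ when the $j$ weak means are placed uniformly at random among the indices $i\ne k$. The ratio $d\bar\prob/d\prob_\eta$ is non-decreasing in each coordinate, so the total variation distance is attained on an increasing event. If the means with $i\ne k$ are instead drawn independently from $F_{2j/n}$, then at least $j$ of them equal $\mu$ with probability tending to one, so the probability of that event decreases by at most $o(1)$. By \eqref{eq:hidden}, the total variation distance therefore vanishes. Thus $\prob_{\theta^\star}(|\D|>\ell^4)=\bar\prob(|\D|>\ell^4)\to0$ by Part~1 of Lemma~\ref{lem:count}, and Part~2 with $s=1$ gives the claim.

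Now let $\beta<\beta^*(r)$ and $\epsilon=j/n$. By Parts~1 and~3 of Theorem~\ref{thm:main}, it suffices to show that $s_\kappa>j/2$ for large $n$. Otherwise, along a subsequence, there is a $G\in\G_{j/2}$ with $nh^2(F_\epsilon,G)\le2n^\kappa+4=n^{o(1)}$. Put $y_0=\min(2\mu,\sqrt{2\ell})$ and $W=[y_0-1,y_0+2]$. On $W$, direct substitution gives
\[ n\epsilon\phi_\mu\ge n^{\beta^*(r)-\beta-o(1)},\qquad n(\epsilon\phi_\mu)^2/\phi=n^{2\{\beta^*(r)-\beta\}+o(1)}. \]
So both $\epsilon\phi_\mu$ and $(\epsilon\phi_\mu)^2/m_{F_\epsilon}$ exceed $n^{c-1}$ on $W$, for some $c>0$. The measure $G'=G-(1-\epsilon)\delta_0$ is non-negative, and $R=m_{G'}/(\epsilon\phi_\mu)$ satisfies $R-1=(m_G-m_{F_\epsilon})/(\epsilon\phi_\mu)$. By Cauchy--Schwarz,
\[ \int_W|R-1|\le Cn^{(1-c)/2}h(F_\epsilon,G)+n^{1-c}h^2(F_\epsilon,G)\le n^{-c/3}. \]
Choose $y\in[y_0,y_0+1]$ with $\sum_{i=-1}^1|R(y+i)-1|\le n^{-c/3}$, and let $\Lambda(du)=\phi(y-u)G'(du)/\{\epsilon\phi_\mu(y)\}$. Then $R(y+i)=\int e^{i(u-\mu)}\Lambda(du)$ for $i=-1,0,1$. Hence $\Lambda(\RR)\to1$ and
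\[ \int(u-\mu)^2\Lambda(du)\le R(y+1)+R(y-1)-2R(y)\le2n^{-c/3}. \]
So the interval $\{|u-\mu|\le1/\ell\}$ has $\Lambda$-mass tending to one. On it, $d\Lambda/dG=\{1+o(1)\}/\epsilon$, so its $G$-mass is $\{1+o(1)\}j/n$. This contradicts $G\in\G_{j/2}$.
\end{proof}

For instance, take $\beta=1/2$ and any $r\in(0,1)$, however small. A mean of size $(\log n)^{1/2}+z_\gamma$ is then covered at the nominal level, just as if all the other signals were very large.

\section{Conclusion}
\label{S:discuss}

For an equivariant distribution that concentrates adaptively, the smallest mean that can be covered is governed by the effective sparsity $s_\kappa$, and an empirical prior attains this limit with its ordinary posterior quantiles.

The results have two limitations. First, they are asymptotic. We have not optimized the powers of $\log n$, and the critical value in \eqref{eq:shat} is far too conservative for practical sample sizes. Second, optimality at every $\theta^\star$ is proved under the tail condition \eqref{eq:class}, although $\kappa$ may be arbitrarily small and may tend to zero slowly. Without that condition, we have proved optimality only when $\lambda_\kappa-\lambda^\star\to0$ and in the setting of Corollary~\ref{cor:weak}. Regression and unknown variance are left for future work.

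\appendix

\section{Proofs of Lemma~\ref{lem:shat} and Theorem~\ref{thm:rate}}
\label{A:rate}

\begin{proof}[Proof of Lemma~\ref{lem:shat}]
We use the bracketing argument of \citet{ws}, in the form given by \citet{zhang} for deterministic means. Fourier inversion gives $|m_G^{(j)}|\le\E|Z_1|^j\le\sqrt{j!}$. Cover $[-B,B]$ by at most $2B+1$ unit intervals, and let $d=\lceil\ell\rceil$. On each interval, $m_G$ is within $(d!)^{-1/2}\le n^{-4}$ of a Taylor polynomial with $d$ coefficients in $[-1,1]$. Round these coefficients, and $q_G(\partial)$, to multiples of $n^{-4}$. This partitions $\G_n$ into $N\le e^{C\ell^6}$ cells, within each of which the $q_G$ differ by at most $n^{-3}$ uniformly. Adding $n^{-3}$ to one member of a cell gives a function $u$ with $q_G\le u$ and $\int(u-q_G)\le n^{-2}$ throughout the cell.

Let $\rho=\int(uq_{G^\star})^{1/2}$. For $G$ in the cell, $\rho\le1-h^2(G,G^\star)/2+1/n$, so $nh^2(G,G^\star)\le2-2n\log\rho$. The densities of the $X_i$ average to $q_{G^\star}$, so the arithmetic--geometric mean inequality gives $\E_{\theta^\star}\prod_i(u/q_{G^\star})^{1/2}(X_i)\le\rho^n$. Summing over cells, the variable
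\[ V=\sup_G\{L(G)-L(G^\star)+nh^2(G,G^\star)\} \]
satisfies $\E_{\theta^\star}e^{V/2}\le eN$. Thus $\prob_{\theta^\star}(V>x)\le e^{-x/4}$ for $x\ge\ell^7$.

If $s\ge s^\star$, then $G^\star\in\G_s$, so $\hat s>s$ implies $V>\ell^7s^\kappa$. This is the first claim. Next, some $G\in\G_{\hat s}$ has $L(G)\ge L(G^\star)-\ell^7\hat s^\kappa-1$. If $V\le\ell^7$, then $nh^2(G,G^\star)\le3\ell^7\hat s^\kappa$, and so $s_\kappa\le\lceil(3\ell^7)^{1/\kappa}\hat s\rceil\le\ell^{8/\kappa}\hat s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first show that, for all data and all real $x\in[\hat s,n]$,
\begin{equation}
\label{eq:tailcount}
j:=|\{i:Y_i^2>2\log(n/x)\}|\le\ell^7x.
\end{equation}
Suppose not. Every $G\in\G_{\hat s}$ has $q_G(X_i)\le2x/n$ at these $j$ indices. The uniform distribution $G_0$ on $[-2B,2B]$ has $q_{G_0}\ge1/(8B)$ everywhere. So $G'=(1-\frac j{2n})G+\frac j{2n}G_0$ satisfies
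\[ L(G')-L(G)\ge j\log\frac j{32Bx}-j\ge j>\ell^7\hat s^\kappa, \]
which contradicts \eqref{eq:shat}.

By \eqref{eq:tailcount}, for each $y\ge0$, at most $\ell^7ne^{-y/2}$ of the numbers $\min\{Y_i^2,2\log(n/\hat s)\}$ exceed $y$. Together with \eqref{eq:U} and $n/s\ge\ell$, this gives
\begin{equation}
\label{eq:missed}
\sum_{i\in S^\star}\min(Y_i^2,\hat U)\le4s\log\ell+\int_0^\infty\min(s,\ell^7ne^{-y/2})\,dy\le Cs\log(n/s).
\end{equation}

Let $W_i$ be standard logistic and $\xi_i$ standard normal, all independent of each other and of $Y$. By \eqref{eq:product}, a posterior draw is $\theta_i=(Y_i+\xi_i)1\{i\in S\}$, with $S=\{i:W_i<\alpha(Y_i^2-\hat U)/2\}$. For $i\notin S$, we have $Y_i^2\le\min(Y_i^2,\hat U)+2|W_i|/\alpha$. With $R_i=Z_i^2+\xi_i^2+|W_i|$, \eqref{eq:missed} therefore yields
\[ \|\theta-\theta^\star\|^2\le C\sum_{i\in S\cup S^\star}R_i+Cs\log(n/s). \]
If $\hat s\le s$, then $S\setminus S^\star$ is contained in
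\[ S_0=\{i\notin S^\star:W_i<\alpha Z_i^2/2-\log(n\ell^{3/2}/s)\}. \]
Indices enter $S_0$ independently, each with probability at most $s(n\ell^{3/2})^{-1}\E e^{\alpha Z_i^2/2}=s/(n\ell)$. So $\prob(|S_0|\ge s)\le(e/\ell)^s$. Since $\E e^{R_1/4}<\infty$, a union bound shows that $\max_{|A|=2s}\sum_{i\in A}R_i\le Cs\log(n/s)$ outside an event of probability $\ell^{-s}$. By Lemma~\ref{lem:shat}, the three exceptional events have total probability at most $e^{-\ell^7s^\kappa/4}+2(e/\ell)^s\le C\ell^{-1}e^{-s^\kappa}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mimic}}
\label{A:mimic}

Take $G\in\G_s$ with $nh^2(G^\star,G)\le s^\kappa$. We shall leave the very large means in place and replace the others by independent draws from a modification of $G$. The modification needs care, because two mixtures can be close when their mixing measures are not.

The set $\{|y|>B/16\}$ has mass at most $(s+1)/n$ under $m_G$. It is determined by the censored observation, so its mass under $m_{G^\star}$ is at most $2(s+1)/n+2s^\kappa/n\le6s/n$. It follows that
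\begin{equation}
\label{eq:large}
|\{i:|\theta_i^\star|>B/8\}|\le12s.
\end{equation}
Let $I=\{i:|\theta_i^\star|\le B\}$, $N=|I|\ge n/2$, and $G^\circ=n^{-1}\sum_{i\in I}\delta_{\theta_i^\star}$.

\medskip\noindent{\em Step 1: a smooth cutoff.}
Let $K(x)=c\{\sin(x/\ell^3)/(x/\ell^3)\}^{2\lceil\ell\rceil}$, normalized to be a probability density. Then $c\le1$, the Fourier transform of $K$ vanishes outside $[-3\ell^{-2},3\ell^{-2}]$, and $\int_{|x|>B/8}K\le2\ell^3(\ell/8)^{1-2\lceil\ell\rceil}\le n^{-2}$. So $\chi=1_{[-B/4,B/4]}*K$ takes values in $[0,1]$, is at least $1-n^{-2}$ on $[-B/8,B/8]$, and is at most $n^{-2}$ outside $[-B/2,B/2]$. Moreover, with $\mathrm i=\sqrt{-1}$,
\[ \chi(u)=\int_{|a|\le3\ell^{-2}}e^{\mathrm iau}\hat\chi(a)\,da,\qquad\int|\hat\chi|\le\ell^2. \]
Define the non-negative measure $G^\sharp=\chi G+(1-\chi)G^\circ$, and put $g=m_G-m_{G^\circ}$ and $\tilde g=m_{G^\sharp}-m_{G^\circ}$. The function $g$ is entire, and $|g|\le2\phi(0)e^{1/8}<1$ within distance $1/2$ of the real axis. Since $G^\sharp-G^\circ=\chi(G-G^\circ)$ and $\phi(y-u)e^{\mathrm iau}=e^{\mathrm iay-a^2/2}\phi(y+\mathrm ia-u)$,
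\begin{equation}
\label{eq:shift}
\tilde g(y)=\int e^{\mathrm iay-a^2/2}g(y+\mathrm ia)\hat\chi(a)\,da.
\end{equation}

\medskip\noindent{\em Step 2: the cutoff nearly preserves Hellinger distance.}
Put $w=m_G+m_{G^\circ}+n^{-2}$, $\Delta=(\sqrt{m_G}-\sqrt{m_{G^\circ}})^2$, $J=[-\frac34B,\frac34B]$, and $J'=[-\frac23B,\frac23B]$. Then
\begin{equation}
\label{eq:Delta}
\frac12\int_J\frac{g^2}w\le\int_J\Delta\le2h^2(G^\star,G)+2\Phi(-B/4)\le\frac{3s^\kappa}n.
\end{equation}
From $|\phi'|\le\ell\phi+\ell\phi(\ell)$ we get $|w'|\le\ell w$, so $w(y+x)\le e\,w(y)$ for $|x|\le1/\ell$.

To bound $g$ off the real axis, we argue as in the classical two-constants theorem. Fix a real $y$ and $0<|a|\le3\ell^{-2}$. Consider the half-disc with center $y$, radius $1/\ell$, and diameter on the real axis that contains $y+\mathrm ia$. The function $\psi=\log(1+n^4|g|^2)$ is subharmonic there, with $0\le\psi\le5\ell$. Seen from $y+\mathrm ia$, the arc has harmonic measure $\frac4\pi\arctan(|a|\ell)\le4/\ell$. On the diameter, harmonic measure is dominated by the half-plane Poisson kernel $P_a(x)=|a|/\{\pi(a^2+x^2)\}$. Therefore
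\[ \psi(y+\mathrm ia)\le20+\int_{|x|\le1/\ell}\psi(y+x)P_a(x)\,dx, \]
and Jensen's inequality gives
\[ |g(y+\mathrm ia)|^2\le e^{20}\Bigl\{n^{-4}+\int_{|x|\le1/\ell}g(y+x)^2P_a(x)\,dx\Bigr\}. \]
Divide by $w(y)$ and integrate over $J'$. By \eqref{eq:Delta}, the result is at most $C(Bn^{-2}+s^\kappa/n)\le Cs^\kappa/n$. Minkowski's inequality in \eqref{eq:shift} then gives $\int_{J'}\tilde g^2/w\le C\ell^4s^\kappa/n$.

Let $\tilde\Delta=(\sqrt{m_{G^\sharp}}-\sqrt{m_{G^\circ}})^2$. Where $w\le6m_{G^\circ}$, we have $\tilde\Delta\le\tilde g^2/m_{G^\circ}\le6\tilde g^2/w$. Elsewhere, the inequality $w\le3m_{G^\circ}+2\Delta+n^{-2}$ gives $w\le4\Delta+2n^{-2}$, and $\tilde\Delta\le|\tilde g|\le\tilde g^2/w+w$. So $\tilde\Delta\le6\tilde g^2/w+4\Delta+2n^{-2}$ everywhere. Outside $J'$, the decay of $\chi$ and the normal tail give $\int_{\RR\setminus J'}|\tilde g|\le2n^{-2}$. Altogether,
\begin{equation}
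\label{eq:glue}
\int_\RR\tilde\Delta\le C\ell^4s^\kappa/n.
\end{equation}

\medskip\noindent{\em Step 3: the sparse vector.}
Both $G^\circ$ and $G^\sharp$ have mass at least $1/2$, the latter because $\chi(0)G(\{0\})\ge1/2$. Let $F^\circ$ and $F^\sharp$ be their normalizations, and put $F=(1-n^{-1})F^\sharp+n^{-1}F^\circ$ and $\bar m=m_{F^\circ}$. For non-zero $x,y\in L_2$, the distance between $x/\|x\|$ and $y/\|y\|$ is at most $2\|x-y\|/\|x\|$. With convexity, this gives $H^2(\bar m,m_F)\le8\int\tilde\Delta$. Also $\bar m\le nm_F$, and $x\log x-x+1\le(3+\ell)(\sqrt x-1)^2$ for $0\le x\le n$. Hence, by \eqref{eq:glue},
\begin{equation}
\label{eq:KL}
n\,\KL(\bar m\,\|\,m_F)\le C\ell^5s^\kappa.
\end{equation}
By \eqref{eq:large}, $nG^\sharp(\RR\setminus\{0\})\le s+12s+1$, so $nF(\RR\setminus\{0\})\le29s$. Draw $\eta_i$ independently from $F$ for $i\in I$, and put $\eta_i=\theta_i^\star$ otherwise. Then $\E e^{|S_\eta|}\le e^{12s+29(e-1)s}\le e^{62s}$.

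\medskip\noindent{\em Step 4: the random permutation.}
Let $\bar\theta$ permute the entries of $\theta^\star$ in $I$ uniformly at random. The coordinates outside $I$ contribute nothing to the divergence. Each coordinate in $I$ has marginal density $\bar m$ under $\bar\prob$, so, writing $\bar\prob_I$ for their joint law,
\[ \KL(\bar\prob\,\|\,\tilde\prob)=\KL(\bar\prob_I\,\|\,\bar m^{\otimes N})+N\,\KL(\bar m\,\|\,m_F). \]
The first term compares a permutation mixture with its independent counterpart. \citet{hn} give dimension-free bounds for it. A cruder bound, by the sampling argument familiar from \citet{stam}, is enough here.

Apply the chain rule. By convexity, conditioning on the earlier means in place of the earlier observations can only increase each term. Thus $\KL(\bar\prob_I\,\|\,\bar m^{\otimes N})\le\sum_{j=1}^N\E\,\KL(\bar m_j\,\|\,\bar m)$, where $\bar m_j$ is the average of $j$ of the densities $\phi_i=\phi(\cdot-\theta_i^\star)$, $i\in I$, sampled without replacement. Bounding $\KL$ by the chi-square divergence,
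\[ \E\,\KL(\bar m_j\,\|\,\bar m)\le\int\frac{\mathsf{Var}(\bar m_j)}{\bar m}\le\frac1j\int\frac{N^{-1}\sum_{i\in I}\phi_i^2}{\bar m}\le\frac1j\int\max_{i\in I}\phi_i\le\frac{1+B}j. \]
So the first term is at most $(1+B)(1+\ell)\le C\ell^5$. Together with \eqref{eq:KL}, this proves the lemma. \qed

\end{document}
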